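# Minimum Vehicle Routing with a Common Deadline: An $O(\log OPT)$-Approximation in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of covering $n$ points of a metric space with integer distances by the fewest paths that start at a root $r$ and have length at most $D$. Nagarajan and Ravi gave an $O(\log D)$-approximation running in $O(n^2\log n\log D)$ time. We present a randomized $O(\min\{\log OPT,\log\log D\})$-approximation whose running time, $n^2\log D\cdot\mathrm{polylog}\,n$, is still nearly linear in the input size.

The guarantee is relative to the set covering relaxation. We show that it is best possible for this relaxation, whose worst-case integrality gap is $\Theta(\log n)$. We also consider metrics induced by a planar graph on a subset of its nodes, with lengths written in binary. Even on these, the problem is hard to approximate within $\Omega(\log n/(\log\log n)^2)$ unless $NP\subseteq DTIME(n^{O(\log\log n)})$.

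## 1 Introduction

When all customers of a depot must be reached by the same deadline, the basic planning question is how many vehicles are needed. Li et al. [9] analyzed a tour-splitting heuristic for this problem, with a guarantee that depends on the distances in the instance. Nagarajan and Ravi [12] gave a 4-approximation on trees, and an $O(\log D)$-approximation on general metrics that runs in $O(n^2\log n\log D)$ time. They noted that greedy set covering with an orienteering subroutine has ratio $O(\log n)$, but takes $O(n^{12})$ time. They also asked for a tight bound on the integrality gap of the set covering relaxation.

To our knowledge, the best published guarantee for general metrics, besides the greedy one, is the $O(\min\{OPT,\log D/\log\log D\})$ ratio of Friggstad and Swamy [6]. It rests on their constant-factor algorithm for *regret-bounded* routing, which solves an exponential-size LP using an orienteering oracle. The constant for regret-bounded routing has since been lowered to 4 by Zhao and Xiao [17]. For the variant with closed tours, ratios of 2 and about 1.691 are known on trees [13,5].

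**Problem definition:** The input is a metric $d$ with integer distances on $V\cup\{r\}$, where $|V|=n$, and an integer $D\ge\max_v d(r,v)$. A *route* is a path from $r$ of length at most $D$. The minimum number of routes covering $V$ is denoted by $OPT$. We write $LP$ for the value of the relaxation

$$\min\Big\{\sum_P x_P\;:\;\sum_{P\ni v}x_P\ge1\ \ \forall v\in V,\quad x\ge0\Big\},$$

which has one variable for each route. Thus $1\le LP\le OPT\le n$. Logarithms are binary, and inside $O(\cdot)$ they are taken to be at least 1. Running times count arithmetic operations, and $\tilde O$ hides powers of $\log n$.

**Our results:** In Section 2 we give a randomized algorithm that runs in $\tilde O(n^2\log D)$ time and uses $O(\min\{\log LP,\log\log D\})\cdot LP$ routes. This improves both bounds of [6] exponentially, and is never worse than $O(\log n)$. The algorithm uses neither orienteering nor the ellipsoid method, and its running time is that of [12] up to powers of $\log n$.

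In Section 3 we construct instances with integrality gap $\Omega(\log n)$. This answers the question of [12], and shows that our rounding is optimal in terms of each of $n$, $LP$ and $D$. In Section 4 we prove nearly logarithmic hardness for metrics induced by planar graphs on a subset of their nodes. Both lower bounds use distances with polynomially many bits. We have not optimized constants, and we do not improve the ratios known for trees.

## 2 Minimum Vehicle Routing on General Metrics

In this section we present the approximation algorithm. We first set up the language of regret, following [6].

The *slack* of $v$ is $s(v)=D+\frac12-d(r,v)>0$. The *regret* of a hop from $u$ to $v$ is
$$c(u,v)=d(u,v)+s(u)-s(v).$$
Regret is nonnegative and satisfies the triangle inequality. The regret $c(Q)$ of a sequence $Q$ is the sum over its hops. For a closed walk it equals the length.

We list a route as $P=(v_1,\dots,v_p)$, *from its far end towards the root*, omitting $r$. Its length is $d(r,v_1)+c(P)$. As distances are integers, a sequence is a route exactly when $c(P)\le s(v_1)$.

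The *level* of a vertex is the largest power of two (possibly $\frac12$) not exceeding its slack. The level of a route is the least level of its vertices. Let $L\le\min\{n,\log(2D+1)+1\}$ be the number of distinct levels. For $v$ on a route $P$ we have $c(P)\ge c(v_1,v)\ge2(s(v_1)-s(v))$, so $c(P)\le2s(v)$. Hence
$$c(P)\le4\cdot\mathrm{level}(P).\tag{1}$$

A hop $(v_j,v_{j+1})$ of a sequence is *red* if $s(v_b)\le s(v_a)$ for some $a\le j<b$. Deleting the other hops splits the sequence into *blocks*. Slack increases strictly along any subsequence with at most one vertex per block. The next two lemmas are variants of facts from [2,6].

**Lemma 1.** *The red hops of a sequence $Q$ have total length at most $2c(Q)$.*

**Proof:** An interval $[a,b]$ with $s(v_b)\le s(v_a)$ has length at most its regret. A minimal family of such intervals covering the red hops contains each hop at most twice. ■

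**Lemma 2.** *Let $v_1,\dots,v_p$ be a sequence, and let $b_1\ge\dots\ge b_p>0$ satisfy $b_j\le s(v_j)$. Then its vertices can be covered by at most $1+\sum_jc(v_j,v_{j+1})/b_j$ routes.*

**Proof:** Give hop $j$ the weight $c(v_j,v_{j+1})/b_j$, and cut the sequence greedily into maximal segments of weight at most 1. Every segment but the last weighs more than 1 together with the hop after it. A segment starting at $v_a$ has regret at most $b_a\le s(v_a)$, so it is a route once repeated vertices are skipped. ■

A *$g$-fold cover* is a multiset of routes containing every vertex at least $g$ times. Algorithm minVR is as follows.

1. Find a $g$-fold cover with $O(g\cdot LP)$ routes, where $g=O(\log n)$ (Section 2.1).
2. Round it to an ordinary cover (Section 2.2).

**Theorem 1.** *Algorithm minVR runs in $\tilde O(n^2L)$ time, which is $\tilde O(n^2\log D)$. With high probability it covers $V$ by $O(\log\min\{LP,L\})\cdot LP$ routes. In particular, it is an $O(\min\{\log OPT,\log\log D\})$-approximation algorithm.*

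The theorem follows from Lemmas 5 and 6 below. If the bound $D$ is replaced by $\lfloor(1+\epsilon)D\rfloor$, all slacks lie between $\epsilon D/2$ and $2D+\frac12$. Then $L=O(\log\frac1\epsilon)$, and we improve the $(O(\log\frac1\epsilon),1+\epsilon)$ bicriteria bound of [12].

**Corollary 2.** *For every $0<\epsilon<1$, there is a randomized $(O(\log\log\frac1\epsilon),1+\epsilon)$ bicriteria approximation algorithm running in $\tilde O(n^2\log\frac1\epsilon)$ time.*

### 2.1 Solving the Linear Relaxation

We place prizes on the vertices, and repeatedly look for routes that collect much prize. Among sequences of increasing slack, this is a minimum cost flow problem. The difficulty is that a route may collect most of its prize inside blocks. We therefore form groups of vertices, and move the prize of each group to one random member.

The groups come from the moat growing of Goemans and Williamson [7], used for clustering as in Bateni et al. [1].

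**Lemma 3.** *Given $U\subseteq V$ and numbers $\beta(v)>0$, one can partition $U$ in $O(n^2\log n)$ time into groups, each with a spanning tree, such that:*

*(a) the tree of each group $Z$ has length at most $2\beta(Z)$;*

*(b) for every path $J$ on vertices of $U$, some group $Z_J$ satisfies $\beta(J\setminus Z_J)\le d(J)$.*

**Proof:** Each vertex starts as a cluster, with an account $\beta(v)$. A cluster $S$ is *active* while some member has a nonempty account. Every active cluster raises a variable $y_S$ at unit rate, paid from its members' accounts. When an edge $uv$ between two clusters satisfies $\sum_{S:|S\cap\{u,v\}|=1}y_S=d(u,v)$, we add it to a forest $F$ and merge the clusters. This continues until all accounts are empty, and takes $O(n^2\log n)$ time [7].

Call a set *dead* if it was at some time an inactive cluster. While some dead set has exactly one edge of $F$ leaving it, delete that edge. This takes $O(n^2)$ time. The groups are the resulting components.

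Call $v$ *anchored* in a cluster $S\ni v$ if its account was nonempty when $S$ was formed, or if it is an end of a surviving edge that leaves $S$. We claim that all anchored vertices of $S$ lie in one group. Two of them were joined by a path of $F$ inside $S$. Consider the first deletion of an edge of this path, if there is one. It is due to a dead set $S'\subsetneq S$ containing exactly one of the two vertices. That vertex had an empty account when $S$ was formed. So it is an end of a surviving edge leaving $S$, which is a second edge leaving $S'$. This contradiction proves the claim.

For (a), fix a moment of the growth, and contract the current clusters in the tree of $Z$. The result is a tree. An inactive cluster that is left by an edge of $Z$ is left by a second surviving edge, which also belongs to $Z$ by the claim. So no inactive cluster is a leaf, and the active clusters have average degree at most 2. Integrating over time, the tree has length at most $2\sum y_S$, summed over the clusters $S$ left by an edge of $Z$. By the claim, these variables were paid by vertices of $Z$.

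For (b), let $S$ be the smallest cluster containing $J$, and let $Z_J$ be a group containing its anchored vertices. If there is no such cluster, choose any group. The vertices of $J\setminus Z_J$ paid only for clusters that meet $J$ without containing it. An edge of $J$ leaves each such cluster, so their variables sum to at most $d(J)$. ■

**Algorithm Collect:** The input is a level $B$ and positive prizes $\pi(v)\le n^{O(1)}$.

1. Apply Lemma 3 to $U=\{v:s(v)\ge B\}$ with $\beta=B\pi$.
2. In each group $Z$, choose a representative, taking $w$ with probability $\pi(w)/\pi(Z)$.
3. Find vertex-disjoint paths on the representatives, of minimum total cost. Starting a path costs 1, and visiting the representative of $Z$ costs $-\pi(Z)$. A hop $(w,w')$ is allowed if $s(w)<s(w')$ and $c(w,w')\le B$, and costs $c(w,w')/B$.
4. Let $X$ be the union of the groups whose representative is visited. Insert their doubled trees into the paths, and apply Lemma 2 with all $b_j=B$.

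Step 3 is a minimum cost flow problem in an acyclic network with unit vertex capacities. We round its costs up to multiples of $1/(3n^2)$, which raises the optimum by at most $1/n$. Minimum cost flow with $O(n)$ nodes and polynomially bounded integer data can be solved in $\tilde O(n^2)$ time, with high probability [3]. We assume below that these computations succeed.

For the analysis, fix an optimal LP solution $x$. By splitting variables and shortcutting, we may assume that $x$ covers every vertex to extent exactly 1.

**Lemma 4.** *Algorithm Collect covers $X$ by at most $5\pi(X)$ routes, and*
$$\mathbb E[\pi(X)]\ \ge\sum_{P:\ \mathrm{level}(P)=B}x_P\,(\pi(P)-13)-\frac1n .$$

**Proof:** The cost in step 3 is at most 0. So the number of paths, plus their regret divided by $B$, is at most $\pi(X)$. The doubled trees add regret at most $4B\pi(X)$. Lemma 2 gives the first statement.

Consider a route $P$ of level $B$. From each block $J$, keep the representative of $Z_J$ if it lies in $J$, and drop all other vertices. The kept vertices have increasing slack. By Lemma 3(b), Lemma 1 and (1), the expected total prize of their groups is
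$$\sum_J\pi(J\cap Z_J)\ \ge\ \pi(P)-2c(P)/B\ \ge\ \pi(P)-8 .$$
Start a new path at each hop of regret more than $B$. The starts and hops then cost at most $1+c(P)/B\le5$.

Sending $x_P$ units along these paths, for all $P$ of level $B$, gives a feasible fractional flow. Its expected cost is at most $-\sum_Px_P(\pi(P)-13)$. The flow found in step 3 costs at most $1/n$ more than this flow, and at least $-\pi(X)$. ■

The outer loop is a multiplicative weights scheme in the spirit of [15].

**Algorithm Cover:** Let $g=\lceil\log(112n^2)\rceil$, and set all prizes to $1/n$. Perform $7g$ rounds of the following.

1. Multiply all prizes by $5/4$.
2. For each level $B$ in turn, run Collect, keep its routes, and halve the prizes in $X$.

**Lemma 5.** *A $g$-fold cover with $O(g\cdot LP)$ routes can be found in $\tilde O(n^2L)$ time, with high probability.*

**Proof:** Prizes stay polynomially bounded, since there are $O(\log n)$ rounds. Let $W_t$ be the expected total prize after round $t$, so $W_0=1$. Let $A_t$ be the expected sum of $\pi(X)$ over the calls of round $t$. Then $W_t=\frac54W_{t-1}-\frac12A_t$.

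Prizes only decrease during step 2. Summing Lemma 4 over the at most $n$ levels therefore gives $A_t\ge W_t-14LP$. Hence $W_t\le\frac56W_{t-1}+\frac{14}3LP$, and by induction $W_t\le28LP$. It follows that $A_t\le70LP$, so a round produces at most $350LP$ routes in expectation.

By Markov's inequality, with probability at least $\frac12$ there are at most $9800g\cdot LP$ routes and the final total prize is at most $112n$. In that case, a vertex whose prize was halved $a$ times satisfies $(5/4)^{7g}2^{-a}\le112n^2\le2^g$. Since $(5/4)^7>4$, we get $a\ge g$. We repeat the algorithm $O(\log n)$ times and keep the smallest $g$-fold cover found. ■

### 2.2 Rounding the Linear Relaxation

Routes of a single level can be rounded as a flow, at a constant loss [6]. Routes of different levels cannot be mixed freely, because a vehicle with a small regret budget cannot take over the work of one with a large budget. The opposite exchange is harmless.

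The idea is to let routes exchange vehicles wherever many different budgets meet. Each route passes its vehicle to a route with a smaller budget, and a constant number of new vehicles enter at the top. A potential function shows that few such exchanges are needed.

**Lemma 6.** *Given a $g$-fold cover with $gK$ routes, where $g=O(\log n)$, one can cover $V$ by $O(K\log\min\{K,L\})$ routes in $\tilde O(n^2)$ time.*

**Proof:** By shortcutting and discarding empty routes, we may assume that every vertex is on exactly $g$ routes, and that $K\le n$.

*Labels.* Scan the levels in increasing order, keeping a running count of the routes of those levels. Whenever the count is at least $g/2$, select the current level and reset the count. Also select the highest level. Let the selected levels be $B_1<\dots<B_m$. Then $m\le\min\{L,2K+1\}$. Give each route $P$ the least *label* $i$ with $B_i\ge\mathrm{level}(P)$.

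If a route through $v$ has a label $i$ with $B_i>s(v)$, it was still in the running count after the level of $v$ was scanned. There are fewer than $g/2$ such routes, and we remove $v$ from them.

Let $h=\lfloor\log m\rfloor$. Make $4(h+1)$ copies of each route, called *tracks*. There are $N=4(h+1)gK$ tracks. Shortcut them so that every vertex is on exactly $M=2(h+1)g$ tracks. By (1), a track $P$ with label $i$ has $c(P)\le4B_i$.

*The sweep.* The *rank* of a label is the exponent of the largest power of two dividing it, so ranks lie in $[0,h]$. Fix an order $\prec$ of $V$ by nondecreasing slack. Process the vertices $v$ in this order, as follows.

1. If at least $g$ tracks through $v$ currently share a label, choose one such label $i$ and put $v$ in the set $V_i$.
2. Otherwise call $v$ an *exchange vertex*. Sort the tracks through $v$ by their labels $\sigma_1\le\dots\le\sigma_M$. Simultaneously for all $j\le M-g$, give track $j$ the label of highest rank in $[\sigma_j,\sigma_{j+g}]$.

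The label of a track never decreases, and a new label is at most $\sigma_M$. By induction, every label $i$ of a track through $v$, just before or after $v$ is processed, satisfies $B_i\le s(v)$.

**Claim 1.** *There are at most $2N/g$ exchange vertices. At each of them, and for every $\theta$, the number of tracks with label at least $\theta$ grows by at most $g$.*

For the second statement, note that at most $g$ indices $j$ satisfy $\sigma_j<\theta\le\sigma_{j+g}$.

For the first, let $\rho_j$ be the rank of $\sigma_j$, and let $\gamma_j\ge0$ be the rank gained by track $j$. We have $\sigma_j<\sigma_{j+g}$, and between two distinct integers of equal rank lies one of higher rank. So if $\rho_{j+g}\ge\rho_j$, then $\gamma_j\ge\max\{1,\rho_{j+g}-\rho_j\}$. In all cases $2\gamma_j\ge1+\rho_{j+g}-\rho_j$. Summing over $j\le M-g$,
$$2\sum_j\gamma_j\ \ge\ M-g-gh\ =\ g(h+1).$$
The total rank of all tracks never exceeds $Nh$, which proves the claim.

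*Phases.* There is a *phase* for each track $P$ and each label $i$ that $P$ ever holds. Its *entry* and *exit* are the exchange vertices at which $P$ receives and loses that label. The first phase of $P$ has no entry, and the last has no exit. The *body* of the phase is the subsequence of $P$ formed by the vertices of $V_i$ processed while $P$ had label $i$.

Each vertex of $V_i$ lies in at least $g$ bodies of label $i$. Since the $B_i$ are distinct powers of two,
$$\sum_{\text{labels } i \text{ held by }P}c(P)/B_i\le8\qquad\text{for every track }P.\tag{2}$$

The next claim is the witness construction of [6]. We include a short proof. A block of a body of label $i$ is called an *$i$-block*.

**Claim 2.** *There is a spanning forest $F_i$ of $V_i$ of length at most $\frac8g\sum_Qc(Q)$, summed over the bodies $Q$ of label $i$, in which each tree has a witness: a vertex lying in at least $g/2$ $i$-blocks that are contained in the tree.*

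Call a vertex set *good* if it has such a witness, and *bad* otherwise. Supersets of good sets are good. Scan the red hops of the bodies, with multiplicity, by nondecreasing length. Add a hop to $F_i$ if it joins two trees that are not both good.

Consider the moment when all hops of length at most $t$ have been scanned. No scanned hop leaves a bad tree, since it would have been added. On the other hand, more than $g/2$ blocks through any vertex of a bad tree leave it. So the number of bad trees is at most $4/g$ times the number of red hops longer than $t$. In particular, no bad tree remains at the end.

Each edge added after this moment reduces the number of bad trees. So the same bound holds for the number of edges of $F_i$ longer than $t$. Integrating over $t$ and applying Lemma 1 proves the claim.

Fix one witness per tree. Reduce each body to those witnesses whose block in that body is contained in their tree. At most one vertex per block survives, so slack increases along a reduced body. Every witness survives in at least $g/2$ bodies.

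*The flow.* We build a network with a source and a sink. It has a node $(w,i)$ for each witness $w$ of $F_i$. It also has a node $(a,i)$ for each exchange vertex $a$ and each label $i$ held by a track through $a$ just before or after the exchange. Arcs out of the source cost 1, and other arcs into the sink cost 0. The network is the union of the following paths.

- For each phase with label $i$, a path visits its entry, reduced body and exit, all with second coordinate $i$. The source replaces a missing entry, and the sink a missing exit. An arc from $(u,i)$ to $(v,i)$ costs $c(u,v)/B_i$.
- For each exchange vertex $a$, a path goes from the source through the nodes $(a,i)$, by decreasing $i$, to the sink. Its inner arcs cost 0.

Every inner arc advances in $\prec$ or lowers the label at one vertex, so the network is acyclic.

Send $2/g$ units along the path of each phase, and 2 units from the source into the path of each exchange vertex $a$. Conservation forces the flow continuing down from $(a,\theta)$ to be $2-\frac2g\Delta$, where $\Delta$ is the growth at $a$ in the number of tracks with label at least $\theta$. This is nonnegative by Claim 1. At least one unit passes through every witness node.

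If $u\prec v$ both lie on a track $P$, then $c(u,v)\le c(v,u)$, and one of the two is at most $c(P)$. So the path of a phase has regret at most $3c(P)$. By (2) and Claim 1, the flow costs at most
$$\frac{2N}g(1+24)+\frac{4N}g=\frac{54N}g .$$

By integrality, some integral flow of no greater cost also sends at least one unit through every witness node. Decompose it into paths. Insert the doubled tree of each witness at one of its occurrences, keeping the label. By Claim 2 and (2), this adds cost at most $128N/g$.

Labels do not increase along a path, and $B_i\le s(v)$ wherever $v$ occurs with label $i$. So Lemma 2 turns the paths into at most $182N/g$ routes covering all the sets $V_i$. With one more route per exchange vertex, the total is at most $184N/g=736(h+1)K$.

The tracks and the network have size $\tilde O(n)$, and every step takes time at most quadratic in this size. In particular, the flow can be rounded by repeatedly cancelling a cycle of fractional arcs. ■

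## 3 Integrality Gap of the Linear Relaxation

In this section we show that Theorem 1 is tight relative to $LP$. We pass through an auxiliary covering problem, which is used again in Section 4. Its nested periods, served by geometrically decreasing numbers of vehicles, resemble the gap instances of Gupta et al. [8] for the weighted $k$-server problem.

A *nested covering instance* has a set $\Omega$ of columns and a rooted tree whose leaves all have depth $k$. Each node at depth $a$ carries a partition of $\Omega$ into $m_a$ *cells*, where $m_{a+1}\le m_a/2$ for $a\ge1$. The root carries the partition into singletons, and the cells of any other node are unions of cells of its parent. Some pairs (leaf, column) are *requests*.

A *selection* chooses some cells at each node other than the root. It covers a request $(\tau,p)$ if a cell containing $p$ is chosen at $\tau$ or at an ancestor of $\tau$. Its *density* is the largest fraction of cells chosen at any node. Let $\delta$ be the least density of a selection covering all requests.

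**Lemma 7.** *A nested covering instance can be turned in polynomial time into a routing instance with*
$$\delta m_1\le OPT\le\lceil4\delta m_1\rceil\qquad\text{and}\qquad LP\le4m_1/k .$$
*If one ordering of $\Omega$ makes all cells intervals, the metric is induced by a planar graph on a subset of its nodes.*

**Proof:** We build a graph out of *rows*, each a copy of $\Omega$. There are $T=2m_1$ consecutive *stages*. Each stage contains, for every leaf in depth-first order, a *switch row* followed by a *request row*.

Number all rows $1,\dots,H$, and put $\Lambda=2|\Omega|H$ and $D=\Lambda^{H+1}$. Join $(t,p)$ to $(t+1,p)$ by an edge of length $\Lambda^{t+1}-\Lambda^t$, where every $(H+1,p)$ stands for $r$. Row $t$ is then at distance $D-\Lambda^t$ from $r$.

Let $w_j=\Lambda^t$, where $t$ is the first row of stage $j$, and let $w_j=w_1$ for $j<1$. In stage $j$, an *$a$-edge* is an edge within a row, of length $w_{j-2m_a+1}$. The rows of a leaf $\tau$ have the following edges, where $\tau$ counts as its own ancestor.

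- The switch row is a path of $a$-edges, for the least $a\ge1$ such that $\tau$ is the first leaf below its ancestor at depth $a$.
- In the request row, order the columns so that the cells of all ancestors of $\tau$ are intervals. Join consecutive columns by an $a$-edge, for the least $a$ such that they share a cell of the ancestor at depth $a$. If there is no such $a$, they are not joined.

The set $V$ consists of the copies of the requests in the request rows, and $d$ is the shortest path metric. If one ordering serves all rows, the graph is a subgraph of a grid with $r$ attached to its last row, and is planar.

*Upper bounds.* Take a covering selection of density $\delta$. Distribute $\lceil4\delta m_1\rceil$ vehicles evenly over the integer *birth dates* in $(-2m_1,2m_1]$, so that any $\ell$ consecutive dates get at least $\lfloor\delta\ell\rfloor$ vehicles. We trace walks towards the root. A vehicle born at $i$ starts in the first row of stage $\max\{i,1\}$ and moves through increasing rows to $r$.

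In stage $j$, the vehicles with $m_a\le j-i<2m_a$ serve depth $a$. These sets of vehicles are disjoint, and have size at least $\lfloor\delta m_a\rfloor$. In the first switch row below each node of depth $a$, they spread out over its chosen cells. Each then traverses its cell in every request row below that node.

This uses only $b$-edges with $b\le a$, whose length is at most $w_{j-2m_a+1}\le w_i$. A vehicle uses at most $2|\Omega|$ edges within each row, so it travels at most $\Lambda w_i$ within rows. If its first request lies in row $t$, then $\Lambda w_i\le\Lambda^t$. So its walk from there to $r$ has length at most $D$, and the upper bound on $OPT$ follows.

Applied to the selection of all cells, the same construction gives $4m_1$ routes covering every request $k$ times. Thus $LP\le4m_1/k$.

*Lower bound.* Expand the optimal routes into walks from $r$. A walk that has reached row $t$ has at most $\Lambda^t$ length left, so it never returns to row $t+1$. Say that it is *born* in the stage $i$ where it ends. It cannot use an edge within a row of length $w_{i+1}$ or more.

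Let $z_i$ walks be born in stage $i$, and let $\mu=OPT/T$. Choose $j\in[1,T]$ minimizing $z_1+\dots+z_j-\mu j$. The minimum is at most 0, the value at $j=T$. It follows that, for every $\ell\ge1$, at most $\mu\ell$ walks are born in $(j-\ell,j]$.

Only walks born at some $i\le j$ enter stage $j$. Assign such a walk to the largest depth $a\ge1$ with $j-i<2m_a$. In stage $j$ it cannot use a $b$-edge with $b>a$. Hence, from the first to the last request row below a node of depth $a$, it stays in a single cell of that node. Choose this cell, if the walk reaches these rows.

The resulting selection covers all requests. At a node of depth $a$ it chooses at most $2\mu m_a$ cells. So $\delta\le2\mu=OPT/m_1$. ■

**Theorem 3.** *For every $k\ge1$ there is an instance with $OPT>\frac k{16}LP$ in which $n$, $LP$ and $\log D$ are all at most $2^{O(k)}$. Hence the worst-case integrality gap is $\Theta(\log n)$ as a function of $n$, $\Theta(\log LP)$ as a function of $LP$, and $\Theta(\log\log D)$ as a function of $D$.*

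**Proof:** Let $m$ be a multiple of 8, and partition $m$ items at random into parts of size 8. Fix a set $A$ of at least $m/2$ items. Any $u$ given parts all miss $A$ with probability at most $2^{-8u}$. So more than a quarter of the parts miss $A$ with probability at most $2^{m/8}2^{-m/4}=2^{-m/8}$. Since $2^m2^{-9m/8}<1$, there are nine partitions such that every such $A$ meets at least three quarters of the parts in one of them.

Take $|\Omega|=8^k$ and a complete 9-ary tree of depth $k$. The children of a node merge its cells according to these nine partitions, so $m_a=8^{k-a}$. Every pair (leaf, column) is a request.

Consider a selection of density at most $\frac14$. Call a cell of a node *alive* if it contains a column lying in no cell chosen at that node or above it. All cells of the root are alive. If at least half the cells of a node are alive, then in some child the alive fraction is at least $\frac34-\frac14=\frac12$. So some leaf has an alive cell, and a request is uncovered. Thus $\delta>\frac14$, and Lemma 7 gives the instance. The matching upper bounds follow from Theorem 1. ■

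## 4 Minimum Vehicle Routing on a Planar Graph

In this section we show that, in terms of $n$, Theorem 1 is close to the best that any efficient algorithm can do.

**Theorem 4.** *Consider metrics induced by a planar graph on a subset of its nodes, with edge lengths written in binary.*

*(a) For every fixed $\epsilon>0$, it is NP-hard to approximate minimum vehicle routing within $(\log n)^{1-\epsilon}$.*

*(b) For some constant $\alpha>0$, no deterministic polynomial time algorithm has ratio $\alpha\log n/(\log\log n)^2$, unless $NP\subseteq DTIME(n^{O(\log\log n)})$.*

Like the set cover reduction of Lund and Yannakakis [10], ours starts from *label cover*. An instance is a bipartite multigraph $(U,W,E)$ without isolated vertices, in which each edge accepts certain pairs of labels. Its *value* is the largest fraction of edges satisfied by one labeling. We identify the labels with elements of a field $\mathbb F$ of size $2^b$. The arrangement of digits below is modelled on the rectangles of Pach and Tardos [14].

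### 4.1 Encoding a Label

Let $q\le2^b$ be a power of two, and fix $Q\subseteq\mathbb F$ of size $2^b/q$. Put $h=128qb$, and call the elements of $\Sigma=\mathbb Z_{h4^b}$ *digits*. Identify $4^b$ *special* digits $z$ with the pairs $(\lambda,\lambda')\in\mathbb F^2$, and set $S(z)=\{\ell:\lambda\ell+\lambda'\in Q\}$. For the other digits, $S(z)=\emptyset$.

Every label lies in $S(z)$ for a $1/(qh)$ fraction of all digits. For a random special digit, the events $\ell\in S(z)$ are pairwise independent and have probability $1/q$. By Chebyshev's inequality, every $N\subseteq\mathbb F$ with $|N|\ge16q$ satisfies
$$|S(z)\cap N|\ge|N|/(2q)\quad\text{for at least three quarters of the special digits }z.\tag{3}$$

For $x,y\in\Sigma^h$, let $N(x,y)=\mathbb F\setminus\bigcup_aS(x_a+y_a)$. The *$a$-th view* of $(x,y)$ is $(x_{\le a},y_{\ge a})$.

**Lemma 8.** *For each $a$, forbid a $\delta_a$ fraction of all possible $a$-th views. Call $x$ free if, for some $y$, no view of $(x,y)$ is forbidden and $|N(x,y)|<16q$. Then the fraction of strings $x$ that are not free is at most $\frac1{16}+6\sum_a\delta_a$. The same holds with the roles of $x$ and $y$ exchanged.*

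**Proof:** Choose $x$ uniformly. We generate $y_h,\dots,y_1$ in turn, so that $(x_{\le a},y_{>a})$ is uniformly distributed before step $a$. Let $N$ denote the set of labels outside the sets $S(x_i+y_i)$ generated so far.

In step $a$, with probability $\frac12$ draw a random special digit $z$. *Accept* $y_a=z-x_a$ if $|N|\ge16q$, the inequality in (3) holds, and the resulting view is not forbidden.

Condition on $\omega=(x_{<a},y_{>a})$. Since $x_a$ is uniform, the probability $p_\omega(\eta)$ of accepting $y_a=\eta$ is at most $1/(2|\Sigma|)$. If nothing is accepted, draw $y_a=\eta$ with probability proportional to $1/|\Sigma|-p_\omega(\eta)$. The normalizing sum is the probability of not accepting, given $\omega$, and is at least $\frac12$. So $y_a$ is uniform given $\omega$, which maintains the invariant. Moreover, the second draw gives each digit probability at most $2/|\Sigma|$, whatever $x_a$ is. Hence the $a$-th view is forbidden with probability at most $2\delta_a$.

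Call step $a$ *blocked* if more than a quarter of the special digits lead to forbidden views. By Markov's inequality, this has probability at most $4h\delta_a$. Call the step *open* if it is not blocked and $|N|\ge16q$. By (3), an open step accepts with probability at least $\frac14$. Each acceptance multiplies $|N|$ by at most $1-\frac1{2q}$, so there are at most $2qb$ acceptances. The expected number of open steps is therefore at most $8qb=h/16$.

If $|N(x,y)|\ge16q$, then all $h$ steps were open or blocked. This has probability at most $\frac1{16}+4\sum_a\delta_a$. Adding the probability of a forbidden view proves the bound. The last statement follows by reversing the order of the indices. ■

### 4.2 The Reduction

We define a nested covering instance of depth $2h$. The columns are the triples $(y,e,y')\in\Sigma^h\times E\times\Sigma^h$. The leaves are the triples $(x,w,x')\in\Sigma^h\times W\times\Sigma^h$. For $1\le a\le h$:

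- a node at depth $a$ is a prefix $x_{\le a}$, and its cells fix $(y_{\ge a},e,y')$;
- a node at depth $h+a$ is a prefix $(x,w,x'_{\le a})$, and its cells fix $y'_{\ge a}$.

Let $u(e)$ be the end of $e$ in $U$. A leaf and a column form a request if some edge between $u(e)$ and $w$ accepts no pair in $N(x,y)\times N(x',y')$. The partitions depend only on the depth, so Lemma 7 yields a planar instance.

**Lemma 9.** *If the label cover instance has value 1, then $\delta\le1/(qh)$. If its value is less than $1/(512q^2)$, then $\delta>1/(32h)$.*

**Proof:** Let $\ell$ be a labeling that satisfies all edges. At depth $a$, choose the cells with $\ell(u(e))\in S(x_a+y_a)$. At depth $h+a$, choose those with $\ell(w)\in S(x'_a+y'_a)$. The density is $1/(qh)$. An uncovered pair has $\ell(u(e))\in N(x,y)$ and $\ell(w)\in N(x',y')$, so it is not a request.

Conversely, suppose that a selection of density at most $1/(32h)$ covers all requests. Draw $x$ and $y'$ uniformly and independently.

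For $e\in E$, the chosen cells of depth at most $h$ with coordinates $(e,y')$ define forbidden views of the first pair of strings. If $x$ is free for them, fix a suitable $y$ and put $N_e=N(x,y)$. For uniform $e$, each forbidden fraction has expectation at most $1/(32h)$. By Lemma 8, $N_e$ is undefined with probability at most $\frac1{16}+\frac6{32}=\frac14$.

For $w\in W$, the cells chosen at nodes extending $(x,w)$ define forbidden views of the second pair. If $y'$ is free for them, fix a suitable $x'$ and put $N_w=N(x',y')$. Again this fails with probability at most $\frac14$.

Each $u\in U$ picks a random incident edge $e_u$, and a random label in $N_{e_u}$. Each $w$ picks a random label in $N_w$. If a set is undefined or empty, the label is arbitrary.

For a uniform edge $f=uw$, the edge $e_u$ is uniform too. So both $N_{e_u}$ and $N_w$ are defined with probability at least $\frac12$. In that case the leaf $(x,w,x')$ and the column $(y,e_u,y')$ form an uncovered pair, which cannot be a request. Hence $f$ accepts some pair in $N_{e_u}\times N_w$. The value is therefore at least $\frac12(16q)^{-2}$. ■

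**Proof of Theorem 4:** Since $qh$ divides $m_1$, Lemmas 7 and 9 give $OPT\le4m_1/(qh)$ in the first case and $OPT>m_1/(32h)$ in the second. The gap is $q/128$. The size of the routing instance, and the time to construct it, are
$$\exp\big(O(\log|E|+qb^2)\big).$$

For (a), start from a 3SAT formula of size $n_0$. We use two results on projection games, a special case of label cover.

- Moshkovitz and Raz [11] give, for $\eta\ge1/\log n_0$, a polynomial time reduction to projection games with labels of $O(\eta^{-C})$ bits, where $C\ge1$ is a constant. The value is 1 if the formula is satisfiable, and at most $\eta$ otherwise.
- Dinur and Steurer [4, Corollary 1.3] show that the $t$-fold parallel repetition of a projection game of value at most $\eta$ has value at most $(4\eta)^{t/4}$.

Assume $\epsilon<1$, and take $\eta=(\log n_0)^{-\epsilon/(3C)}$. A constant $t$ brings the value for unsatisfiable formulas below $(\log n_0)^{-3}$, with $b=\Theta(\log^{\epsilon/3}n_0)$. For $q=\Theta(\log^{1-2\epsilon/3}n_0)$ the reduction is polynomial, and the gap exceeds $(\log n)^{1-\epsilon}$ for large $n_0$.

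For (b), the PCP theorem and Raz's parallel repetition theorem [16] give instances of value 1 or less than $1/(512q^2)$, with $|E|=n_0^{O(\log q)}$ and $b=O(\log q)$. Take $q=\Theta(\log n_0/\log\log n_0)$. The reduction takes time $n_0^{O(\log\log n_0)}$, and the gap is $\Omega(\log n/(\log\log n)^2)$. ■

## References

1. M. Bateni, M. Hajiaghayi, and D. Marx. Approximation Schemes for Steiner Forest on Planar Graphs and Graphs of Bounded Treewidth. *Journal of the ACM*, 58(5), 2011.
2. A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation Algorithms for Orienteering and Discounted-Reward TSP. *Proc. of FOCS*, 2003.
3. J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum Cost Flows, MDPs, and $\ell_1$-Regression in Nearly Linear Time for Dense Instances. *Proc. of STOC*, 2021.
4. I. Dinur and D. Steurer. Analytical Approach to Parallel Repetition. *Proc. of STOC*, 2014. arXiv:1305.1979.
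5. M. Dufay, C. Mathieu, and H. Zhou. An Approximation Algorithm for Distance-Constrained Vehicle Routing on Trees. *Proc. of STACS*, 2023.
6. Z. Friggstad and C. Swamy. Approximation Algorithms for Regret-Bounded Vehicle Routing and Applications to Distance-Constrained Vehicle Routing. *Proc. of STOC*, 2014. arXiv:1311.6024.
7. M. X. Goemans and D. P. Williamson. A General Approximation Technique for Constrained Forest Problems. *SIAM Journal on Computing*, 24(2), 1995.
8. A. Gupta, A. Kumar, and D. Panigrahi. Efficient Algorithms and Hardness Results for the Weighted $k$-Server Problem. arXiv:2307.11913, 2023.
9. C.-L. Li, D. Simchi-Levi, and M. Desrochers. On the Distance Constrained Vehicle Routing Problem. *Operations Research*, 40:790–799, 1992.
10. C. Lund and M. Yannakakis. On the Hardness of Approximating Minimization Problems. *Journal of the ACM*, 41(5), 1994.
11. D. Moshkovitz and R. Raz. Two-Query PCP with Subconstant Error. *Journal of the ACM*, 57(5), 2010.
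12. V. Nagarajan and R. Ravi. Minimum Vehicle Routing with a Common Deadline. *Proc. of APPROX*, 2006.
13. V. Nagarajan and R. Ravi. Approximation Algorithms for Distance Constrained Vehicle Routing Problems. *Networks*, 59(2), 2012.
14. J. Pach and G. Tardos. Tight Lower Bounds for the Size of Epsilon-Nets. *Journal of the AMS*, 26(3), 2013.
15. S. A. Plotkin, D. B. Shmoys, and É. Tardos. Fast Approximation Algorithms for Fractional Packing and Covering Problems. *Mathematics of Operations Research*, 20(2), 1995.
16. R. Raz. A Parallel Repetition Theorem. *SIAM Journal on Computing*, 27(3), 1998.
17. J. Zhao and M. Xiao. Tight Approximations for Fixed-Order Vehicle Routing with Stochastic Demands. arXiv:2610.16802, 2026.
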